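# Randomized Subspace Acceleration without Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized subspace gradient descent (RS-GD) moves along a random low-dimensional sketch of the gradient. Omiya, Poirion and Takeda accelerated it with a three-sequence momentum scheme and found that, among fixed sketch dimensions, dimension one gives the best oracle bound. We ask what happens when the dimension may change between iterations.

Plain RS-GD can then be accelerated by predetermined stepsizes and sketch dimensions alone. It attains the silver rate $O(n^{-1.271})$ on convex functions and the Nesterov rate $O(n^{-2})$ on convex quadratics. For a smoothness matrix $\mathbb L$, the average sketch dimension is $\operatorname{tr}(\mathbb L^{1/2})/\|\mathbb L\|^{1/2}$ up to logarithms, whatever the ambient dimension $d$. On quadratics this improves the oracle bound of the momentum scheme by a factor of up to $\sqrt d$, ignoring logarithms. The quadratic bound is nearly optimal among predetermined schedules for every $\mathbb L$, and in general no fixed sketch dimension attains it.

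## 1 Introduction

Let $f:\mathbb R^d\to\mathbb R$ be smooth and convex, with minimizer $x^\star$ and minimum $f^\star$. We study how fast $f$ can be minimized by the RS-GD iteration [3]

$$
x_{k+1}=x_k-\alpha_kP_kP_k^\top\nabla f(x_k),\qquad P_k\in\mathbb R^{d\times r_k},\quad k\ge1. \tag{1}
$$

The matrix $P_k$ is random, and step $k$ costs $r_k$ directional derivatives.

**Sketches and momentum.** Suppose the curvature of $f$ is bounded by a matrix $\mathbb L$, and put

$$
L=\|\mathbb L\|,\qquad r_{\rm eff}=\frac{\operatorname{tr}\mathbb L}{L},\qquad r_{1/2}=\frac{\operatorname{tr}(\mathbb L^{1/2})}{\sqrt L}\le\sqrt{d\,r_{\rm eff}} .
$$

The RS-NAG method of Omiya, Poirion and Takeda [1] replaces the factor $d$ in the oracle complexity of Nesterov's method by $O(\sqrt{d\,r_{\rm eff}})$. Its sketch dimension $r$ is constant, and its bound is best at $r=1$. For (1) itself, the bounds in [1] and in the later work [2] on line search and Polyak steps are unaccelerated.

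**Limitations of existing stepsize schedules.** With exact gradients, occasional long steps can take the place of momentum. Chebyshev steps do this on quadratics [4], and silver steps do it partially on convex functions [7]. Both rely on cancellations that sketching destroys. A long step amplifies earlier sketching error, and the short steps that repair its overshoot create new error. Theorem 6.1 shows that for small sketches this obstruction holds for every predetermined choice of stepsizes.

**Table 1.** Oracle complexity with Haar or Gaussian sketches, omitting logarithms. Here $K=L\|x_1-x^\star\|^2/\epsilon$, $\kappa=L/\mu$, and $K_{\rm lev}\ge K$ uses the radius of the initial sublevel set.

| Method | Momentum | Convex | $\mu$-strongly convex |
|---|---|---|---|
| RS-GD [1, 2] | no | $dK$ or $r_{\rm eff}K_{\rm lev}$ | $r_{\rm eff}\,\kappa$ |
| Silver GD, full gradients [7] | no | $dK^{0.787}$ | $d\,\kappa^{0.787}$ |
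| RS-NAG [1] | yes | $\sqrt{d\,r_{\rm eff}K}$ | $\sqrt{d\,r_{\rm eff}\,\kappa}$ |
| **Theorem 3.1** | no | $r_{1/2}K^{0.787}$ | $r_{1/2}\,\kappa^{0.787}$ |
| **Theorem 4.1** (quadratics) | no | $r_{1/2}\sqrt K$ | $r_{1/2}\sqrt\kappa$ |

**Our approach.** One parameter of (1) has not been used, which suggests a question.

> *Can a varying sketch dimension do the work of momentum?*

It can. Long steps are rare, so they and the steps near them can be given large sketches at a small average cost. The difficulty is that the schedules have $\log_2n$ nested scales, and losing a constant factor at each scale would change the exponent. Our proofs avoid this loss.

**Our contributions.**

- **Convex objectives.** RS-GD attains the silver iteration rate with $\tilde O(r_{1/2})$ directional derivatives per iteration on average. To our knowledge, this is the first polynomial acceleration of (1).
- **Quadratic objectives.** RS-GD attains the iteration rate of full-gradient Nesterov acceleration at the same average cost. Up to logarithms, its oracle bound is never worse than that of RS-NAG and can be $\sqrt d$ times smaller.
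- **Lower bounds.** The strongly convex quadratic bound is nearly optimal among predetermined schedules, for every spectrum. For eigenvalues $i^{-2}$, varying the dimension costs $\tilde O(d)$ queries, any fixed dimension costs $\tilde\Omega(d^{3/2})$, and $r=1$ costs $\tilde\Omega(d^2)$.

**Notation.** Norms without subscripts are Euclidean or spectral, and $C,C_0,C_1$ are absolute constants. We assume $d\ge2$ and write $R=\|x_1-x^\star\|$. The horizon is $n=2^J$ with $J\ge2$. For $k\ge1$, $m_k$ is the largest power of two dividing $k$, and $m_0=n$.

## 2 Preliminaries

### 2.1 Oracle complexity

As in [1], one query returns one directional derivative. A *schedule* is a deterministic sequence $(\alpha_k,r_k)$ with $1\le r_k\le d$, and its cost is $\sum_kr_k$. The sketches are independent, and $r_k=d$ means $P_k=I$. Our algorithms specify real numbers $\bar r_k>0$ and use $r_k=\min\{d,\lceil\bar r_k\rceil\}$.

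### 2.2 Problem setting and sketch assumptions

**Assumption 2.1 (Convexity and matrix smoothness).** The function $f$ is convex and differentiable and has a minimizer. For some nonzero $\mathbb L\succeq0$ and all $x,h$,

$$
f(x+h)\le f(x)+\langle\nabla f(x),h\rangle+\tfrac12h^\top\mathbb Lh .
$$

**Assumption 2.2 (Square-root moment condition).** There is $\tau\ge1$ such that, for every $r<d$, the matrix $M=PP^\top$ of the $r$-dimensional sketch has finite second moments and

$$
\mathbb EM=I,\qquad \mathbb E\big[(M-I)\mathbb L^{1/2}(M-I)\big]\preceq\frac{\tau\sqrt L}{r}\,I .
$$

Haar and Gaussian sketches satisfy this with $\tau=2r_{1/2}$ (Section 5). The schedules depend on $\mathbb L$ only through the two numbers $L$ and $\tau$.

## 3 Scheduled RS-GD for convex problems

Arrange $1,\dots,n-1$ in a binary tree with root $n/2$. An even node $k$ has left and right children $k^\mp=k\mp m_k/2$, and odd nodes are leaves. The subtree of $c$ is $I_c=\{k:|k-c|<m_c\}$. For $k\in I_c$, let $z(c,k)$ and $o(c,k)$ count the left and right turns on the path from $c$ to $k$.

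**Algorithm 1.**

1. Set $\rho=1+\sqrt{2-1/J}$, and $H_k=\rho^j/2$ when $m_k=2^j$.
2. Set $\alpha_k=1/(2L)$ for odd $k$, and $\alpha_k=(1-2/\rho)H_k/L$ for even $k$.
3. Set $\bar r_k=C_0\tau J^4D_kB_k$, where
$$
D_k=\sum_{c:\,k\in I_c}\rho^{-2o(c,k)}\sqrt{H_c},\qquad
B_k=\sum_{c:\,k\in I_c}\rho^{-z(c,k)}(1+1/\rho)^{z(c,k)+o(c,k)} .
$$
4. Run (1) for $k=1,\dots,n-1$ and return $x_n$.

The stepsizes follow a slightly shortened silver pattern. The factor $D_k$ enlarges the sketches after a long step, and $B_k$ enlarges those before it.

**Theorem 3.1.** Let Assumptions 2.1 and 2.2 hold, and let $\nu=\log_2(1+\sqrt2)>1.271$. If $C_0$ is large enough, Algorithm 1 satisfies

$$
\mathbb E[f(x_n)-f^\star]\le\frac{7LR^2}{n^\nu},\qquad \sum_kr_k\le C\tau nJ^7 .
$$

In particular, expected error $\epsilon$ costs $\tilde O\big(\tau(LR^2/\epsilon)^{1/\nu}\big)$ queries for $\epsilon\le LR^2$.

If $f$ is $\mu$-strongly convex, then $R^2\le2(f(x_1)-f^\star)/\mu$, so a run with $n^\nu\ge28\kappa$ halves the expected gap. Repeating it gives relative error $\delta$ with $\tilde O(\tau\kappa^{1/\nu})\log(1/\delta)$ queries. The proof of the theorem is in Appendix B.

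## 4 Scheduled RS-GD for quadratic problems

**Assumption 4.0 (Quadratic objective).** $f(x)=f^\star+\frac12(x-x^\star)^\top A(x-x^\star)$ for an unknown matrix $0\preceq A\preceq\mathbb L$.

**Algorithm 2.**

1. Define angles by $\phi_0=0$, $\phi_{2k}=\phi_k/2$ and $\phi_{2k+1}=(\pi-\phi_k)/2$.
2. For $k\ge1$ set $h_k=1/\sin^2\phi_k$ and $\alpha_k=h_k^{1-1/J}/L$.
3. Set $\bar r_k=C_0\tau J^{12}m_kb_k$, where $b_k=\max_{0\le c<k}m_c/(k-c)$.
4. Run (1) for $k=1,\dots,n-1$ and return $x_n$.

The $h_k$ are Chebyshev steps in an order of Lebedev–Finogenov type [5]. The power $1-1/J$ changes each step by a bounded factor, but it makes old noise decay.

**Theorem 4.1.** Let Assumptions 2.2 and 4.0 hold. If $C_0$ is large enough, Algorithm 2 satisfies

$$
\mathbb E[f(x_n)-f^\star]\le\frac{9LR^2}{n^2},\qquad \sum_kr_k\le C\tau nJ^{15}.
$$

In particular, expected error $\epsilon\le LR^2$ costs $\tilde O(\tau R\sqrt{L/\epsilon})$ queries.

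If $A\succeq\mu I$, a run with $n\ge6\sqrt\kappa$ halves the expected gap. Relative error $\delta$ then takes $O(\sqrt\kappa\log(1/\delta))$ iterations. With Haar or Gaussian sketches, the number of queries is

$$
\tilde O\!\left(\frac{\operatorname{tr}(\mathbb L^{1/2})}{\sqrt\mu}\right)\log\frac1\delta. \tag{2}
$$

The proof is in Appendix C. Some restriction on $f$ is necessary: even with exact gradients, predetermined nonnegative stepsizes cannot give the rate $n^{-2}$ on all smooth convex functions [10].

## 5 Examples of sketches

We use the Haar, Gaussian and coordinate sketches of [1]. When all $\mathbb L_{ii}>0$, we also consider a weighted coordinate sketch. Its $r$ columns are independent and equal $e_i/\sqrt{rp_i}$ with probability $p_i\propto\sqrt{\mathbb L_{ii}}$.

**Proposition 5.1.** Assumption 2.2 holds with the values in Table 2. In the first three rows $\tau\le2Q$, where $Q$ is the best oracle factor of RS-NAG from [1].

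**Table 2.** Sketch constants.

| Sketch | $\tau$ | $Q$ |
|---|---|---|
| Haar | $2r_{1/2}$ | $d\sqrt{(r_{\rm eff}+2)/(d+2)}$ |
| Gaussian | $2r_{1/2}$ | $\sqrt{(d+2)(r_{\rm eff}+2)}$ |
| Coordinate | $d\max_i(\mathbb L^{1/2})_{ii}/\sqrt L$ | $d\max_i\sqrt{\mathbb L_{ii}/L}$ |
| Weighted coordinate | $\sum_i\sqrt{\mathbb L_{ii}/L}$ | |

The proof is in Appendix D. By the last row, coordinate descent on quadratics with scheduled block sizes matches accelerated non-uniform coordinate descent [15] up to logarithms.

## 6 Lower bounds

Let $\mathbb L\succeq\mu I$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, and put $\kappa_q=\lambda_q/\mu$. Call an $N$-step schedule *$\delta$-accurate* if

$$
\mathbb E[f(x_{N+1})-f^\star]\le\delta\,(f(x_1)-f^\star)
$$

for every $x_1$ and every quadratic with $\mu I\preceq A\preceq\mathbb L$. The stepsizes may have either sign. Proofs for this section are in Appendix E.

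**Theorem 6.1.** Consider a $\delta$-accurate schedule with Haar or Gaussian sketches, where $0<\delta\le1/2$. For every $q\le d$:

(i) We have
$$
\sum_k\min\{r_k,q\}\ \ge\ q\max\Big\{\frac12,\ \frac{\sqrt{\kappa_q-1}}{2\pi}\ln\frac1\delta\Big\}\ \ge\ \frac{q\sqrt{\kappa_q}}{10}.
$$
Consequently, $\sum_kr_k\ge\operatorname{tr}(\mathbb L^{1/2})\big/\big(10\sqrt\mu\,(1+\ln d)\big)$.

(ii) If $\kappa_q\ge2$ and every $r_k\le q/(16\ln\kappa_q)^2$, then
$$
\sum_kr_k\ge\frac{q(\kappa_q-1)}{16\ln^2\kappa_q}\ln\frac1\delta .
$$

Part (i) shows that (2) is optimal up to logarithms. Part (ii) shows that eigenvalues whose index is well above the largest sketch dimension are paid for at the unaccelerated rate.

**Corollary 6.2 (The dimension must vary).** Let $\lambda_i=i^{-2}$ and $\mu=d^{-2}$. With Haar or Gaussian sketches, some $\frac12$-accurate schedule costs $\tilde O(d)$. Every such schedule with constant $r_k$ costs $\tilde\Omega(d^{3/2})$, and every one with $r_k\equiv1$ costs $\tilde\Omega(d^2)$.

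On this class the RS-NAG bound is $\Theta(d^{3/2})$.

## 7 Conclusion

Scheduling the sketch dimension lets RS-GD reproduce the silver and Chebyshev rates of gradient descent, with $r_{1/2}$ in place of $d$ in the oracle cost. Only the iterate is carried from one step to the next.

The logarithmic powers are large and have not been optimized, so we make no claim about practical speed. The lower bounds concern predetermined schedules. We have not shown that Theorem 3.1 is optimal for non-quadratic objectives.

## Appendix A. Related work

### A.1 Long steps

The recursive gluing of silver schedules, with weights $1$ and $\rho^2$ on the two halves, is due to Altschuler and Parrilo [7]; see also [8, 9]. Lemma B.1 is a noisy form of that gluing. The new part of Appendix B is the use of its slack to bound every intermediate gradient, which determines the sketch dimensions.

Stable orderings of Chebyshev steps go back to [5]. Agarwal, Goel and Zhang [6] bound their partial products and deduce stability under additive perturbations. Lemma C.1 uses the same kind of dyadic factorization and adds damping. Sketching error is proportional to the current gradient, so we must also control its feedback.

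Relative gradient errors in long-step methods are studied numerically in [11], and a two-step stochastic schedule is analyzed in [12]. Neither gives an accelerated exponent for sketches.

### A.2 Bounds involving the square root of the Hessian

Yue et al. [13] identified $\operatorname{tr}(A^{1/2})/\sqrt\mu$ as the target complexity for quadratics and stated it for a two-sequence momentum method with $r=1$. Appendix F shows that this method, with its stated parameters, does not satisfy the stated bound. Theorem 4.1 establishes their target by a different method.

Yarotsky [14] obtains related exponents for SGD on power-law quadratics. His methods have infinite memory and a fixed batch size, whereas ours have no memory and a varying sketch dimension.

## Appendix B. Proofs for Section 3

In Appendices B and C we rescale so that $L=1$. Put $g_k=\nabla f(x_k)$ and $\xi_k=\alpha_k(P_kP_k^\top-I)g_k$, so that $x_{k+1}=x_k-\alpha_kg_k-\xi_k$. The $\xi_k$ are square-integrable martingale differences. With $\|w\|_\circ^2=w^\top\mathbb L^{1/2}w$, Assumption 2.2 gives

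$$
\mathbb E\|\xi_k\|_\circ^2\le u_k:=\frac{\tau\alpha_k^2}{\bar r_k}\,\mathbb E\|g_k\|^2. \tag{3}
$$

This also holds when $r_k=d$, since then $\xi_k=0$.

Define the Fenchel gap $F(x,v)=\sup_y\{f(x)+\langle v,y-x\rangle-f(y)\}$. It is convex in $v$, zero at $v=\nabla f(x)$, and finite at convex combinations of gradients. Let $\|e\|_*^2=\sup_h\{2\langle e,h\rangle-h^\top\mathbb Lh\}\ge\|e\|^2$. The definition and Assumption 2.1 give

$$
F(x',v)-F(x,v)=f(x')-f(x)-\langle v,x'-x\rangle,\qquad 2F(x,v)\ge\|v-\nabla f(x)\|_*^2. \tag{4}
$$

If $\|e\|_*<\infty$, then $e$ is in the range of $\mathbb L$. Two applications of Cauchy–Schwarz then give $\langle e,w\rangle^2\le\|e\|\|e\|_*\|w\|_\circ^2$. Hence, for $\beta>0$,

$$
2|\langle e,w\rangle|\le\beta\|e\|\|e\|_*+\beta^{-1}\|w\|_\circ^2. \tag{5}
$$

We have $2.22<\rho<\rho_*:=1+\sqrt2$. Since $\rho\ge\rho_*(1-\frac1{4J})$, also $\rho^J\ge\frac34\rho_*^J$.

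By induction on the tree, $H_k=\sum_{i\in I_k}\alpha_i$. The steps in $I_k$ end at $x_{k+m_k}$. Define

$$
\bar g_k=\frac1{H_k}\sum_{i\in I_k}\alpha_ig_i,\qquad
\Psi_k=2H_kF(x_{k+m_k},\bar g_k)+H_k^2\big(\|g_{k+m_k}\|^2-\|\bar g_k\|^2\big).
$$

Give node $k$ the weight $\Lambda_k=\rho^{2o(n/2,k)}$, and set

$$
\psi_k=\Lambda_k\mathbb E\Psi_k,\qquad N_k=6\Lambda_k\sqrt{JH_k}\sum_{i\in I_k}u_i,\qquad S_k=\psi_{k^-}+\psi_{k^+}+N_k-\psi_k,
$$

omitting the child terms at a leaf. Thus $N_k$ is a noise allowance and $S_k$ is the remaining slack. Finally, put

$$
G_k=\Lambda_kH_k^2\,\mathbb E\|g_k\|^2,\qquad T_k=\Lambda_kH_k^2\,\mathbb E\|g_{k+m_k}\|^2 .
$$

**Lemma B.1.** For every node $k$, we have $S_k\ge0$ and

$$
G_k\le(1+1/J)\,T_k+CJ^2S_k+2\sum_{i\in I_k}S_i. \tag{6}
$$

*Proof.* We argue upward from the leaves.

**Leaves.** Here $H_k=1/2$ and $\bar g_k=g_k$. Let $e=g_{k+1}-g_k$. By (4),

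$$
F(x_{k+1},g_k)+F(x_k,g_{k+1})=\langle e,x_{k+1}-x_k\rangle .
$$

Using (4), (5) with $\beta=1/4$, and $\|e\|\le\|e\|_*$, we get

$$
\Psi_k=-F(x_k,g_{k+1})+\tfrac14\|e\|^2-\langle e,\xi_k\rangle\le-\tfrac18\|e\|^2+2\|\xi_k\|_\circ^2 .
$$

So $S_k\ge\frac18\Lambda_k\mathbb E\|e\|^2$. Now (6) follows from $\|g_k\|^2\le(1+1/J)\|g_{k+1}\|^2+(1+J)\|e\|^2$.

**Internal nodes.** Write $H=H_k/\rho$, $x=x_k$, $x'=x_{k+m_k}$, $g=Hg_k$ and $v_\pm=H\bar g_{k^\pm}$. Then

$$
x-x'=y+W,\qquad y=(\rho-2)g+v_+,\qquad W=\sum_{k\le i<k+m_k}\xi_i,\qquad H_k\bar g_k=v_-+y .
$$

Let $F_-=HF(x,\bar g_{k^-})$, $F_+=HF(x',\bar g_{k^+})$ and $F_0=HF(x,\bar g_{k^+})$. Applying (4) to $v$ and to $\bar g_{k^+}$ gives

$$
HF(x',v)=HF(x,v)+F_+-F_0+\langle Hv-v_+,x-x'\rangle .
$$

Use convexity of $F(x',\cdot)$, and add one extra copy of $HF(x',g_k)\ge0$:

$$
\begin{aligned}
H_kF(x',\bar g_k)&\le HF(x',\bar g_{k^-})+(\rho-1)HF(x',g_k)+F_+\\
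&=F_-+(\rho+1)F_+-\rho F_0+\langle v_-+(\rho-1)g-\rho v_+,\ y+W\rangle .
\end{aligned}
$$

Put $e=g-v_+$. Expanding the squares shows that

$$
2\langle(\rho-1)g-\rho v_+,y\rangle-\|y\|^2-\|g\|^2+\rho^2\|v_+\|^2=\big((\rho-1)^2-2\big)\|e\|^2=-\|e\|^2/J .
$$

Therefore

$$
\Psi_k-\Psi_{k^-}-\rho^2\Psi_{k^+}\le-2(\rho^2-\rho-1)F_+-2\rho F_0-\frac{\|e\|^2}J+2\langle v_--g,W\rangle+2\rho\langle e,W\rangle .
$$

The vector $v_--g$ is determined before $P_k$ is drawn, so its term has mean zero. By (4), $2F_0\ge\|e\|_*^2/H$. By (5) with $\beta=1/(\rho\sqrt{JH})$,

$$
2\rho\langle e,W\rangle\le\frac{\|e\|^2}{2J}+\frac{\|e\|_*^2}{2H}+\rho^2\sqrt{JH}\,\|W\|_\circ^2 .
$$

Since $\mathbb E\|W\|_\circ^2\le\sum_{i\in I_k}u_i$, $\rho^2<6$ and $\rho^2-\rho-1>1$, we obtain

$$
S_k\ge\Lambda_k\,\mathbb E\big[2F_++\|e\|^2/(2J)\big]\ge0 .
$$

Next, $\|g\|^2\le(1+1/J)\|v_+\|^2+(1+J)\|e\|^2$, and $\|v_+\|^2=H^2\|g_{k+m_k}\|^2+2F_+-\Psi_{k^+}$. Multiply by $\rho^2\Lambda_k$ and take expectations:

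$$
G_k\le(1+1/J)\big(T_k+\rho^2S_k-\psi_{k^+}\big)+2\rho^2J(1+J)S_k .
$$

Telescoping gives $-\psi_{k^+}=\sum_{i\in I_{k^+}}(S_i-N_i)\le\sum_{i\in I_k}S_i$, which proves (6). ∎

*Proof of Theorem 3.1.* Let $\mathcal N=\sum_kN_k$ and $\mathcal E=T_{n/2}+\sum_kS_k$.

**(i) The root.** Write $H=H_{n/2}$, $\bar g=\bar g_{n/2}$ and $W=\sum_k\xi_k$, so that $x_n=x_1-H\bar g-W$. By (4),

$$
2H(f(x_n)-f^\star)+H^2\|g_n\|^2=\Psi_{n/2}-H^2\|\bar g\|^2-2HF(x^\star,\bar g)+2H\langle\bar g,x_1-x^\star-W\rangle .
$$

We have $2F(x^\star,\bar g)\ge\|\bar g\|_*^2$ and $2H\langle\bar g,x_1-x^\star\rangle\le\frac12H^2\|\bar g\|^2+2R^2$. By (5) with $\beta=\sqrt H$,

$$
2H|\langle\bar g,W\rangle|\le\tfrac14H^2\|\bar g\|^2+H\|\bar g\|_*^2+\sqrt H\|W\|_\circ^2 .
$$

Since $\psi_{n/2}=\mathcal N-\sum_kS_k$ and $\sqrt H\,\mathbb E\|W\|_\circ^2\le\mathcal N$,

$$
2H\,\mathbb E[f(x_n)-f^\star]+\mathcal E\le2R^2+2\mathcal N. \tag{7}
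$$

**(ii) Intermediate gradients.** By definition, $T_{k^+}=T_k$ and $T_{k^-}=G_k/\rho^2$. Let $\sigma_k$ be the sum of the last two terms of (6), with $T_{n/2}$ added at the root. Each node lies in at most $J$ subtrees, so $\sum_k\sigma_k\le CJ^2\mathcal E$. Iterating (6) from the root and using $(1+1/J)^J<3$ gives

$$
G_k\le3\sum_{c:\,k\in I_c}\rho^{-2z(c,k)}\sigma_c .
$$

**(iii) Absorbing the noise.** At each depth below $c$, the numbers $\rho^{-z}(1+1/\rho)^{-z-o}$ sum to one. Hence $\sum_{k\in I_c}\rho^{-2z(c,k)}/B_k\le J$. By (3) and $\alpha_k\le H_k$,

$$
\mathcal N=6\sqrt J\sum_k\Lambda_kD_ku_k\le\frac{6\sqrt J}{C_0J^4}\sum_k\frac{G_k}{B_k}\le\frac C{C_0}\,\mathcal E .
$$

For large $C_0$ this gives $2\mathcal N\le\mathcal E$. Then (7) yields $\mathbb E[f(x_n)-f^\star]\le R^2/H$, and $H=\rho^{J-1}/2\ge n^\nu/7$.

**(iv) Cost.** Expand $D_kB_k$ as a sum over pairs of ancestors. Fix $m_k=2^j$ and the distances from $k$ to the two ancestors, which can be done in at most $J^3$ ways. The sum over $k$ equals $\sqrt{H_k}\le2^j$ times a product over the $J-1-j$ turns from the root. Each turn contributes:

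- $2$, if it is above both ancestors;
- $\sqrt\rho\,(1+\rho^{-2})<2$, if it is below only the ancestor from $D_k$;
- $(1+1/\rho)^2$, if it is below only the ancestor from $B_k$;
- $\rho^{-1/2}(1+1/\rho)^2$, if it is below both.

Each factor is at most $2(\rho_*/\rho)^2$, because $1+\rho\le\sqrt2\rho_*$. So each of these sums is at most $\frac{16}9 2^{J-1}\le n$, and $\sum_kD_kB_k\le nJ^3$. Rounding up adds at most $n$ queries. ∎

## Appendix C. Proofs for Section 4

For $0\le k<l\le n$, define

$$
p_{k,l}(\lambda)=\prod_{k<i<l}(1-\alpha_i\lambda),\qquad \chi_{k,l}=\max\Big\{1,\ \max_{k<c<l}\frac{m_c}{l-k}\Big\}.
$$

Both equal one when $l=k+1$.

**Lemma C.1.** For $t\in[0,1]$, with all polynomials evaluated at $\lambda=t^2$,

$$
t^3p_{k,l}^2\le\frac{C_1J^{10}\chi_{k,l}^4}{(l-k)^3},\qquad t^4p_{0,l}^2\le\frac{C_1J^{10}}{l^4},\qquad t\,p_{k,n}^2\le\frac{10J}{n-k},\qquad t^2p_{0,n}^2\le\frac{16}{n^2}.
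$$

*Proof.* Assume $t>0$. Put $s=l-k$ and $\gamma=1-1/J$, and define $\theta\in(0,\pi/2]$ by $\sin\theta=t^{1/\gamma}$. Then $\alpha_i\lambda=(h_i\sin^2\theta)^\gamma$ and $\sin\theta\le t$. If $t\ge1/n$, then also $\sin\theta\ge t\,2^{-J/(J-1)}\ge t/4$. Let

$$
\tilde p_{k,l}=\prod_{k<i<l}(1-h_i\sin^2\theta).
$$

The recursion gives $m_i\phi_i\in[\pi/4,\pi/2]$ for $i\ge1$. By concavity of the sine, $1\le h_i\le2m_i^2$.

**(i) Damping.** We have $|1-y^\gamma|\le|1-y|$ for $y\ge0$, and $|1-y^\gamma|\le\gamma|1-y|$ for $y\ge1$. Let $m$ be the least power of two with $m\ge\pi/(2\theta)$. Every multiple $i$ of $m$ has $\phi_i\le\theta$ and so gains the factor $\gamma$.

The interval $(k,l)$ contains at least $s/m-1\ge s\theta/\pi-1$ such multiples. Their number is therefore at least $st/13-1$; when $t<1/n$ this holds because the bound is negative. Hence

$$
|p_{k,l}|\le\min\{1,\,2e^{-st/(13J)}\}\,|\tilde p_{k,l}|. \tag{8}
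$$

**(ii) Dyadic blocks.** For $a\ge1$ we have $1/h_{2a}=\sin^2(\phi_a/2)$ and $1/h_{2a+1}=\cos^2(\phi_a/2)$. Thus

$$
(1-h_{2a}\sin^2\theta)(1-h_{2a+1}\sin^2\theta)=1-h_a\sin^22\theta .
$$

By induction, for every power of two $m$,

$$
\prod_{am\le i<(a+1)m}(1-h_i\sin^2\theta)=1-h_a\sin^2m\theta. \tag{9}
$$

For odd $a$ this has modulus at most one, since $h_a\le2$.

Suppose $(k,l)$ is nonempty, and let $c$ maximize $m_c$ in it. The interval contains no multiple of $2m_c$, so $c-m_c\le k$ and $l\le c+m_c$. Cut $(k,c)$ into blocks of decreasing power-of-two lengths, moving left from $c$. Each is a block (9) with odd $a$, so their product has modulus at most one.

Cut $[c,l)$ into blocks of power-of-two lengths $n_1>n_2>\cdots$, moving right from $c$. Put $n_0=m_c$ and $\beta_i=\max\{1,n_it\}$. Block $i$ has $m_a=n_{i-1}/n_i$, and $|\sin n_i\theta|\le n_it/\beta_i$. Therefore

$$
h_a\sin^2n_i\theta\le2(n_{i-1}t/\beta_i)^2 .
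$$

The block has modulus at most one if $n_{i-1}t\le1$, and at most $2(\beta_{i-1}/\beta_i)^2$ otherwise. If $N$ of the lengths $n_1,n_2,\dots$ exceed $1/t$, then $2^N\le1+st$. The ratios $\beta_{i-1}/\beta_i\ge1$ telescope, so

$$
|\tilde p_{k,l}|\le2(1+st)\max\{1,m_ct\}^2\le2\chi_{k,l}^2(1+st)^3. \tag{10}
$$

The final bound also holds for an empty interval.

**(iii) The four estimates.** The first two follow from (8) and (10) by maximizing over $st\ge0$, since $\chi_{0,l}=1$.

If $l=n$, then $n-c=m_c$, so $[c,n)$ is a single block with odd $a$. Thus $|\tilde p_{k,n}|\le1$, and (8) gives the third estimate.

Finally, (9) with $a=1$ gives

$$
\tilde p_{0,n}=\prod_{j<J}\cos^2(2^j\theta)=\frac{\sin^2n\theta}{n^2\sin^2\theta}.
$$

So $p_{0,n}^2\le|\tilde p_{0,n}|\le16/(nt)^2$ for $t\ge1/n$. For $t<1/n$, use $|p_{0,n}|\le1$. ∎

The next lemma controls noise that is generated by earlier noise.

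**Lemma C.2.** Let $\eta=1/(80J)$. Suppose nonnegative numbers $u_0,\dots,u_{n-1}$ satisfy

$$
u_l\le\eta^2m_l^3\sum_{0\le k<l}\frac{\chi_{k,l}^3u_k}{(l-k)^3}\qquad(1\le l<n). \tag{11}
$$

Then $\sum_{0<k<n}u_k/(n-k)^3\le4\eta u_0/n^3$.

*Proof.* Define $v_0=u_0$, $Y_l=\sum_{0\le k<l}v_k/(l-k)^3$ and $v_l=\eta m_l^3Y_l$. Note that

$$
\frac{\chi_{k,l}^3}{(l-k)^3}\le\frac1{(l-k)^3}+\sum_{k<c<l}\frac{m_c^3}{(c-k)^3(l-c)^3}.
$$

If $u_k\le v_k$ for all $k<l$, then (11) gives $u_l\le\eta^2m_l^3(Y_l+Y_l/\eta)\le2\eta v_l$. By induction, $u_l\le2\eta v_l$ for all $l\ge1$. It remains to prove $Y_n\le2u_0/n^3$.

Give an increasing path of integers a weight, with a factor $(k'-k)^{-3}$ for each jump $k\to k'$ and a factor $\eta m_k^3$ for each interior point $k$. Let $Z(a,b)$ be the total weight of the paths from $a$ to $b$ whose interior points all satisfy $m_k\le\min\{m_a,m_b\}$. Since $m_0=m_n=n$, we have $Y_n=u_0Z(0,n)$.

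We show $Z(a,b)\le2/(b-a)^3$ by induction on $b-a$. Split a path at its first interior point with the largest $m_k$. This gives

$$
Z(a,b)\le\frac1{(b-a)^3}+\eta\sum_km_k^3Z(a,k)Z(k,b),
$$

where the sum is over $a<k<b$ with $m_k\le\min\{m_a,m_b\}$. By the induction hypothesis, the sum is at most

$$
\frac{32}{(b-a)^3}\sum_k\Big(\frac{m_k^3}{(k-a)^3}+\frac{m_k^3}{(b-k)^3}\Big).
$$

Here $m_k$ divides both $k-a$ and $b-k$, and it takes at most $J$ values. The last sum is therefore at most $2J\zeta(3)<2.5J$. Since $80J\eta=1$, the induction closes. ∎

*Proof of Theorem 4.1.* The error satisfies

$$
x_l-x^\star=p_{0,l}(A)(x_1-x^\star)-\sum_{0<k<l}p_{k,l}(A)\xi_k .
$$

Cross terms vanish in expectation in every fixed quadratic form. The square root is operator monotone, so $A^{1/2}\preceq\mathbb L^{1/2}$. Thus, if $\varphi(\lambda)\le a\sqrt\lambda$ on $[0,1]$, then (3) gives $\mathbb E[\xi_k^\top\varphi(A)\xi_k]\le au_k$. By Lemma C.1,

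$$
\mathbb E\|g_l\|^2\le C_1J^{10}\Big(\frac{R^2}{l^4}+\sum_{0<k<l}\frac{\chi_{k,l}^4u_k}{(l-k)^3}\Big).
$$

Since $\alpha_l\le2m_l^2$, we have $u_l\le4m_l^3\,\mathbb E\|g_l\|^2/(C_0J^{12}b_l)$. The definition of $b_l$ gives $b_l\ge n/l$ and $b_l\ge\chi_{k,l}$. So (11) holds with $u_0=R^2/n$ once $C_0\ge4\cdot80^2C_1$.

The last two estimates of Lemma C.1 and Lemma C.2 now give

$$
2\,\mathbb E[f(x_n)-f^\star]\le\frac{16R^2}{n^2}+10J\sum_{0<k<n}\frac{u_k}{n-k}\le\frac{16R^2}{n^2}+10Jn^2\cdot\frac{4\eta R^2}{n^4}\le\frac{17R^2}{n^2}.
$$

For the cost, note that $b_k>1$. The maximizer $c$ in its definition therefore has $k-c<m_c$, and then $m_k=m_{k-c}$. Hence

$$
\sum_km_kb_k\le\Big(\sum_{0\le c<n}m_c\Big)\Big(\sum_{0<i<n}\frac{m_i}i\Big)\le Jn\cdot J(1+\ln n)\le2nJ^3 .\qquad∎
$$

## Appendix D. Proofs for Section 5

*Proof of Proposition 5.1.* For $B\succeq0$, let $V(B)=\mathbb E[(M-I)B(M-I)]$. For Haar and Gaussian sketches, the moment formulas of [16], recalled in [1], give

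$$
V(B)=c_1B+c_2\operatorname{tr}(B)I. \tag{12}
$$

In the Gaussian case $c_1=c_2=1/r$. In the Haar case,

$$
c_1=\frac{(d-2)(d-r)}{r(d+2)(d-1)},\qquad c_2=\frac{d(d-r)}{r(d+2)(d-1)} .
$$

In both cases $V(B)\preceq2\operatorname{tr}(B)I/r$.

For coordinate sketches, the same references give $V(B)=\frac{d-r}{r(d-1)}(d\operatorname{diag}B-B)\preceq\frac dr\operatorname{diag}B$. For weighted sketches, independence of the columns gives $V(B)=\frac1r(\operatorname{diag}(B_{ii}/p_i)-B)$.

Take $B=\mathbb L^{1/2}$. The values of $\tau$ and the comparison with $Q$ follow from $(\mathbb L^{1/2})_{ii}\le\sqrt{\mathbb L_{ii}}$ and

$$
r_{1/2}^2\le d\,r_{\rm eff}\le d^2(r_{\rm eff}+2)/(d+2).\qquad∎
$$

## Appendix E. Proofs for Section 6

**Lemma E.1.** For $a\in\mathbb R$ and $\omega\ge1$, let $\ell(y)=\ln(1-2ay+\omega a^2y^2)$.

(i) For $0<\theta_0\le\pi/2$, $\displaystyle\int_{\theta_0}^{\pi/2}\frac{\ell(\sin^2\theta)}{\sin^2\theta}\,d\theta\ge-\frac{2\pi}\omega$.

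(ii) If $\kappa\ge2$ and $\omega\ge(16\ln\kappa)^2$, then $\displaystyle\int_{1/\kappa}^1\frac{\ell(y)}{y^2}\,dy\ge-\frac{16\ln^2\kappa}\omega$.

*Proof.* If $a\le0$, both integrands are nonnegative, so let $a>0$. Then $\ell\le0$ on $[0,2/(\omega a)]$ and $\ell\ge0$ afterwards.

(i) By monotone convergence we may assume $\omega>1$. By the sign pattern, the integral is either nonnegative or at least the integral over $(0,\pi/2)$.

Put $T=a(1+i\sqrt{\omega-1})$, so that $\ell(y)=2\ln|1-Ty|$. For $T\in\mathbb C\setminus[1,\infty)$,

$$
\int_0^{\pi/2}\frac{\log(1-T\sin^2\theta)}{\sin^2\theta}\,d\theta=\pi\big(\sqrt{1-T}-1\big),
$$

because both sides vanish at $0$ and have derivative $-\pi/(2\sqrt{1-T})$. Moreover,

$$
|1-T|^2-(a+1-2/\omega)^2=(\omega-1)(a-2/\omega)^2\ge0 .
$$

Thus $(\operatorname{Re}\sqrt{1-T})^2=(|1-T|+1-a)/2\ge1-1/\omega$. So $\operatorname{Re}\sqrt{1-T}\ge1-1/\omega$, which proves (i).

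(ii) Put $x=\omega^{-1/2}<1/4$ and $S=a\sqrt\omega$. The integral equals

$$
S\int_{S/\kappa}^S\frac{\ln(1-2xs+s^2)}{s^2}\,ds .
$$

It is nonnegative if $S/\kappa\ge2x$. Otherwise the range contains $[S'/2,S']$, where $S'=\min\{S,1\}$. We have $\ln(1-2xs+s^2)\ge\ln(1+s^2)-4xs$, and $\ln(1+s^2)\ge s^2/2$ on $[0,1]$. So the expression is at least $S(S'/4-4x\ln\kappa)$. This is nonnegative for $S\ge1$ and at least $-16x^2\ln^2\kappa$ for $S<1$. ∎

*Proof of Theorem 6.1.* Let $\Pi$ project onto the top $q$ eigenvectors of $\mathbb L$. For $\lambda\in[\mu,\lambda_q]$, take $A=\lambda\Pi+\mu(I-\Pi)$, $x^\star=0$ and $x_1=\Pi x_1\ne0$.

Put $\omega_k=\max\{1,q/r_k\}$. The constants in (12) satisfy $1+c_1+qc_2\ge\omega_k$. This is clear for Gaussian sketches. For Haar sketches it follows from $c_1+qc_2\ge q(d-r)/(rd)$, which reduces to $(d-2)(d-q)\ge0$. Applying (12) with $B=\Pi$ gives

$$
\mathbb E\|\Pi x_{k+1}\|^2\ge(1-2\alpha_k\lambda+\omega_k\alpha_k^2\lambda^2)\,\mathbb E\|\Pi x_k\|^2 ,
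$$

and this also holds for $r_k=d$. Each factor is at least $1-1/\omega_k\ge0$. Since $f(x)-f^\star\ge\frac\lambda2\|\Pi x\|^2$, with equality at $x_1$, accuracy implies

$$
\prod_k(1-2\alpha_k\lambda+\omega_k\alpha_k^2\lambda^2)\le\delta\qquad\text{for all }\lambda\in[\mu,\lambda_q]. \tag{13}
$$

In particular, $\sum_k1/\omega_k\ge1-\delta\ge1/2$.

Take logarithms in (13), set $\lambda=\lambda_q\sin^2\theta$, and integrate against $d\theta/\sin^2\theta$ over $\sin^2\theta\ge1/\kappa_q$. This measure has mass $\sqrt{\kappa_q-1}$, so Lemma E.1(i) gives

$$
2\pi\sum_k1/\omega_k\ge\sqrt{\kappa_q-1}\,\ln(1/\delta).
$$

As $q/\omega_k=\min\{r_k,q\}$, this proves the first inequality in (i). The second follows by treating $\kappa_q\le25$ and $\kappa_q>25$ separately. Dividing by $q$ and summing over $q$ gives the trace bound.

For (ii), set $\lambda=\lambda_qy$ and integrate against $dy/y^2$ over $[1/\kappa_q,1]$. The mass is $\kappa_q-1$, and Lemma E.1(ii) applies to every step. ∎

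*Proof of Corollary 6.2.* Here $r_{1/2}\le1+\ln d$ and $\kappa_q=d^2/q^2$. The upper bound is (2).

Let $r_k\equiv r$. Theorem 6.1(i) with $q=1$ gives $N\ge d/10$, so the cost is at least $rd/10$. If $r\le\sqrt d$, take $q=\lceil r(32\ln d)^2\rceil$, which is at most $d/2$ for large $d$. Theorem 6.1(ii) then gives cost $\Omega(d^2/(r\ln^4d))$. These two bounds imply both claims. ∎

## Appendix F. Why the two-sequence method of [13] does not give the bound (2)

With exact directional derivatives, Algorithm 2 of [13] reads

$$
y_k=x_k+b(x_k-x_{k-1}),\qquad x_{k+1}=y_k-hP_kP_k^\top\nabla f(y_k).
$$

It uses Gaussian sketches with $r=1$, $h=(14400\operatorname{tr}A^{1/2})^{-2}$ and $b=1-\sqrt{h\mu}$. Theorem 3 there asserts geometric decay of $\mathbb E[f(y_k)-f^\star]$ for all sufficiently small finite-difference radii. For each $k$, that bound would pass to the limit of exact derivatives.

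**Proposition F.1.** Let $A=\operatorname{diag}(1,1,\mu)$ and $x^\star=0$, and let $\Pi$ project onto the first two coordinates. If $\mu>0$ is small enough and $\Pi y_0\ne0$, then $\Sigma:=\sum_k\mathbb E\|\Pi y_k\|^2=\infty$.

*Proof.* Put $a=1-h$ and $\xi_k=h(P_kP_k^\top-I)Ay_k$. By (12), $\mathbb E\|\Pi\xi_k\|^2\ge3h^2\,\mathbb E\|\Pi y_k\|^2$. The vector $\Pi y_k$ is a deterministic term minus $\sum_{j<k}w_{k-1-j}\Pi\xi_j$, where

$$
\sum_jw_jz^j=\frac{1+b-bz}{1-(1+b)az+baz^2}.
$$

At $b=1$ this filter is stable, and the ARMA(2,1) variance formula gives

$$
\sum_jw_j^2=\frac{5-3a}{h^2(1+3a)}>\frac1{2h^2}.
$$

As $\mu\to0$, we have $b\to1$, and $h$ tends to a positive limit. By continuity, $3h^2\sum_jw_j^2>1$ for small $\mu$. Orthogonality of the noise terms gives $\Sigma\ge\big(3h^2\sum_jw_j^2\big)\Sigma$. Since $\Sigma>0$, it follows that $\Sigma=\infty$. ∎
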